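# A SHORT PROOF OF THE MULTIPLIER THEOREM FOR THE ABSTRACT CONVEX PROGRAM WITH FINITE DIMENSIONAL RANGE

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the Lagrange multiplier theorem of Borwein and Wolkowicz for the convex program

$$(P)\qquad \mu=\inf\{p(x): g(x)\in -S,\ x\in\Omega\}.$$

The hypotheses are theirs: $S$ is any convex cone in a finite dimensional space, $\mu$ is finite, $p$ is finite on the feasible set, and there is no constraint qualification. The multiplier comes from a linear minorant of one sublinear function. The proof uses no relative interiors, no reduced program and no other multiplier theorem. It also applies to an infinite dimensional range, where the multiplier is linear but may be discontinuous.

2020 *Mathematics subject classification*: primary 90C25; secondary 90C46, 46A22.

*Keywords*: cone-convex constraints, Lagrange multipliers, minimal face, lineality space, Hahn–Banach theorem.

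## 1. Introduction

This paper concerns Theorem 4.1 of Borwein and Wolkowicz (1981a), which characterizes optimality for (P) in terms of the smallest face $S^f$ of $S$ containing $-g(x)$ for every feasible $x$. Their proof has four stages.

1. A feasible point is found at which $-g$ lies in the relative interior of $S^f$. This is imported from Borwein and Wolkowicz (1981b).
2. That point is used to show that $g^{-1}(S^f-S)$ and $g^{-1}(S^f-S^f)$ agree on $\Omega$.
3. The constraint is shown to be $S^f$-convex on this common set.
4. The classical multiplier theorem under Slater's condition is applied to the reduced program.

Our proof of the same theorem, see Theorem 4.1, needs none of these four statements. The only fact about faces that it requires is the three-line Lemma 3.2.

For conic linear programs, simplified accounts of facial reduction were given by Pataki (2013) and Waki and Muramatsu (2013). These too restore a relative Slater condition and then use classical duality. Drusvyatskiy and Wolkowicz (2017, Theorem 4.4.1) describe the minimal face of such a program through the image of the cone under the constraint map.

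The work closest to ours is that of Scott. Scott (2025) treats programs $f(x)+h(Mx)$ in Euclidean space, with $M$ linear, by restricting them to a "joint supporting flat". He shows that the relative interior condition holds there and then applies the classical theorems. Scott (2026) describes this flat in any vector space by means of a lineality space. Our subspace $L$ is his flat for the sets $g(\Omega_0)+S$ and $-S$, in the notation of section two. Lemma 3.2 is one inclusion of a special case of Lemma 4.4 in Scott (2025), and the principle behind its proof appears in Theorem 3.7 of Scott (2026). The analytic part also has precedents. Our function $q$ is the directional derivative of the usual perturbation function, see Rockafellar (1970, Section 29), and Simons (2007) derives multipliers from sublinear functions. What we contribute is the direct argument, which shows that this one inclusion yields the whole theorem for nonlinear $g$ and nonclosed $S$.

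Section two fixes the hypotheses and recalls the one classical fact that we use. Section three attaches two cones to (P). Section four proves the theorem. Section five removes the restriction on dimension, at the cost of the continuity of the multiplier.

Our method is to leave (P) as it stands and to work with those perturbations of the constraint which preserve feasibility, for small steps, in both directions. They form a subspace, and on it the rate of change of the optimal value is automatically finite.

## 2. Preliminaries

Let $X$ and $Y$ be real vector spaces, with $Y$ finite dimensional except in section five. No topology on $X$ is needed. Let $\Omega\subset X$ be convex and let $S\subset Y$ be a convex cone. All cones contain $0$, and $S$ need be neither closed nor pointed.

The functions $p:X\to\mathbf R\cup\{+\infty\}$ and $g:X\to Y\cup\{+\infty\}$ are respectively convex and $S$-convex on $\Omega$. Write dom for the set on which a function is finite. Then

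$$\Omega_0=\Omega\cap\operatorname{dom}p\cap\operatorname{dom}g$$

is convex, and for $x_1,x_2\in\Omega_0$, $0\le\theta\le1$ and $x=\theta x_1+(1-\theta)x_2$,

$$\theta p(x_1)+(1-\theta)p(x_2)\ge p(x),\qquad \theta g(x_1)+(1-\theta)g(x_2)\in g(x)+S. \tag{2.1}$$

The feasible set of (P) is $A=\Omega\cap g^{-1}(-S)$. Like Borwein and Wolkowicz (1981a, (2.5)), we assume throughout that

$$\varnothing\ne A\subset\operatorname{dom}p. \tag{2.2}$$

In particular $A\subset\Omega_0$.

A *face* of $S$ is a convex cone $K\subset S$ such that $s_1,s_2\in K$ whenever $s_1,s_2\in S$ and $s_1+s_2\in K$. Let $S^f$ be the intersection of all faces of $S$ containing $-g(A)$, and put

$$A^f=\Omega\cap g^{-1}(S^f-S).$$

Since $0\in S^f$, we have $A\subset A^f$. For $K\subset Y$, let $K^+$ be the set of linear functionals on $Y$ that are non-negative on $K$. In finite dimensions these are all continuous.

A function $q$ from a real vector space $L$ to $\mathbf R$ is *sublinear* if $q(u+v)\le q(u)+q(v)$ and $q(tu)=tq(u)$ for all $u,v\in L$ and $t\ge0$. We use the most basic form of the Hahn–Banach theorem. Its standard proof is included so that all the work is visible.

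**PROPOSITION 2.1.** *If $q:L\to\mathbf R$ is sublinear, then $\ell\le q$ for some linear functional $\ell$ on $L$.*

PROOF. Suppose that $\ell\le q$ has been defined on a subspace $V$, and let $e\in L\setminus V$. For $u,v\in V$ we have $\ell(u+v)\le q(u-e)+q(v+e)$, that is,

$$\ell(u)-q(u-e)\le q(v+e)-\ell(v).$$

Choose $\ell(e)$ between the supremum of the left side and the infimum of the right side. By homogeneity, $\ell\le q$ on $V+\mathbf Re$. Start from $V=\{0\}$ and repeat, using Zorn's lemma if $L$ is infinite dimensional. ∎

## 3. Two cones

In this section $\mu$ is finite.

**DEFINITION 3.1.** Let

$$C=\{(tg(x)+s,\ t(p(x)-\mu)+r):\ x\in\Omega_0,\ s\in S,\ t\ge0,\ r\ge0\}\subset Y\times\mathbf R,$$

and let $T$ be the projection of $C$ on $Y$.

In particular,

$$(s,0)\in C\quad(s\in S),\qquad (g(x),\,p(x)-\mu)\in C\quad(x\in\Omega_0), \tag{3.1}$$

so $T$ contains both $S$ and $g(\Omega_0)$.

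**LEMMA 3.1.** *The sets $C$ and $T$ are convex cones, and $(0,\rho)\in C$ implies $\rho\ge0$.*

PROOF. Clearly $C$ is closed under non-negative scaling. Take two points of $C$, with parameters $x_i,s_i,t_i,r_i$ $(i=1,2)$, and put $t=t_1+t_2$. If $t=0$, their sum lies in $S\times\mathbf R_+\subset C$. If $t>0$, it lies in $C$ by (2.1) with $x=(t_1x_1+t_2x_2)/t$. So $C$ is a convex cone, and so is its projection $T$.

If $tg(x)+s=0$, then $t=0$ or $x\in A$. In either case $t(p(x)-\mu)+r\ge0$. ∎

**LEMMA 3.2.** $S-S^f\subset T$.

PROOF. The convex cone $K=S\cap(-T)$ contains $-g(A)$, because $A\subset\Omega_0$. It is a face of $S$: if $s_1,s_2\in S$ and $s_1+s_2\in K$, then

$$-s_1=-(s_1+s_2)+s_2\in T+T= T,$$

and likewise for $s_2$. Hence $S^f\subset K\subset -T$, and $S-S^f\subset T+T=T$. ∎

## 4. The multiplier theorem

The following is Theorem 4.1 of Borwein and Wolkowicz (1981a), with its characterization of optimality written out.

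**THEOREM 4.1.** *Let (P) satisfy the hypotheses of section two.*

(a) *If $\mu$ is finite, whether attained or not, there is $\lambda\in(S^f)^+$ such that*

$$p(x)+\lambda g(x)\ge\mu\qquad\text{for all }x\in A^f=\Omega\cap g^{-1}(S^f-S). \tag{4.1}$$

(b) *If $\mu=p(a)$ with $a\in A$, then every such $\lambda$ satisfies $\lambda g(a)=0$. Moreover, a point $a\in A$ is optimal if and only if some $\lambda\in(S^f)^+$ satisfies*

$$\lambda g(a)=0\qquad\text{and}\qquad p(x)+\lambda g(x)\ge p(a)\quad\text{for all }x\in A^f. \tag{4.2}$$

PROOF. (a) On the subspace $L=T\cap(-T)$ define

$$q(y)=\inf\{\rho:(y,\rho)\in C\}.$$

For $y\in L$ there are points $(y,\rho)$ and $(-y,\rho')$ in $C$, and any two such points satisfy $\rho+\rho'\ge0$ by Lemma 3.1. Thus $q$ is finite. It is sublinear because $C$ is a convex cone. Take a linear $\ell\le q$ by Proposition 2.1, and let $\lambda$ be any linear extension of $-\ell$ to $Y$. Then

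$$\rho+\lambda y\ge0\qquad\text{whenever }(y,\rho)\in C\text{ and }-y\in T, \tag{4.3}$$

since such a $y$ lies in $L$ and $-\lambda y\le q(y)\le\rho$.

Apply this to the points (3.1). If $s\in S^f$, then $-s\in T$ by Lemma 3.2, so $\lambda s\ge0$. If $x\in A^f$ and $p(x)<\infty$, then $x\in\Omega_0$ and $-g(x)\in S-S^f\subset T$, so $p(x)-\mu+\lambda g(x)\ge0$. If $p(x)=\infty$, then (4.1) is trivial.

(b) Every $\lambda\in(S^f)^+$ satisfies $\lambda g\le0$ on $A$, since $-g(A)\subset S^f$. If $a$ is optimal, then $\mu=p(a)$ is finite, and (4.1) at $x=a$ gives $\lambda g(a)\ge0$. Hence $\lambda g(a)=0$ and (4.2) holds. Conversely, (4.2) gives $p(x)\ge p(x)+\lambda g(x)\ge p(a)$ for all $x\in A$. ∎

This completes the proof. The inequality (4.3) says somewhat more than was needed.

**COROLLARY 4.1.** *Under the hypotheses of Theorem 4.1(a), $\lambda\in(S^f)^+$ can be chosen so that $p+\lambda g\ge\mu$ on the set $\Omega\cap g^{-1}(-T)$, which contains $A^f$.*

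PROOF. For $x$ in this set with $p(x)<\infty$, apply (4.3) to $(g(x),p(x)-\mu)$. The containment follows from Lemma 3.2. ∎

**EXAMPLE 4.1.** Let $S=\{0\}$ and $\Omega=X$, let $g:X\to Y$ be affine, and let $p$ and $\mu$ be finite. Then $A^f=A$, so (4.1) holds trivially with $\lambda=0$. However, $T$ is the subspace $g(X)$. Corollary 4.1 therefore gives $p+\lambda g\ge\mu$ on all of $X$, which is the classical multiplier rule for affine equations.

## 5. Infinite dimensional range

The dimension of $Y$ served only to make linear functionals continuous. We therefore also have an algebraic version of the theorem. For results in topological vector spaces, obtained by reduction to a standard multiplier problem, see Borwein and Wolkowicz (1982).

**THEOREM 5.1.** *Let $Y$ be any real vector space, and keep the other hypotheses of section two. Then Theorem 4.1 and Corollary 4.1 hold with $\lambda$ a linear functional on $Y$, non-negative on $S^f$. No continuity of $\lambda$ is asserted.*

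PROOF. Sections three and four apply unchanged. A Hamel basis provides the extension of $-\ell$ from $L$ to $Y$. ∎

The next example shows that continuity can fail. It also shows that the relative Slater point, on which the original proof rests, need not exist in this setting.

**EXAMPLE 5.1.** Let $X=Y=\Omega=\ell^2$, let $S$ be the cone of non-negative sequences, and set

$$p(x)=\sum_{n\ge1}x_n/n,\qquad g(x)=-(x_n/n)_{n\ge1}.$$

Then $A=S$ and $\mu=0$. The set $-g(A)=\{s\in S:(ns_n)\in\ell^2\}$ is a face of $S$, so it equals $S^f$. Since $X=S-S$, we have $g(X)=S^f-S^f$, and so $A^f=X$.

(a) If $\lambda$ satisfies (4.1), the linear functional $p+\lambda g$ is non-negative on $X$ and hence zero. So $\lambda e_n=1$ for every unit coordinate vector $e_n$. No continuous functional on $\ell^2$ has this property.

(b) Let $a\in A$, and choose $n_1<n_2<\cdots$ with $a_{n_k}\le4^{-k}$. Let $b_{n_k}=2^{-k}$, with all other entries of $b$ zero. For every $\varepsilon>0$ the sequence $a-\varepsilon b$ has a negative entry, so $-g(a)+\varepsilon g(b)\notin S^f$, although $g(b)\in S^f-S^f$. Thus $-g(a)$ is not interior to $S^f$ relative to its span, even in the algebraic sense.

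## References

J. M. Borwein and H. Wolkowicz (1981a), "Characterization of optimality for the abstract convex program with finite dimensional range", *J. Austral. Math. Soc. Ser. A* **30**, 390–411.

J. M. Borwein and H. Wolkowicz (1981b), "Facial reduction for a cone-convex programming problem", *J. Austral. Math. Soc. Ser. A* **30**, 369–380.

J. M. Borwein and H. Wolkowicz (1982), "Characterizations of optimality without constraint qualification for the abstract convex program", *Math. Programming Stud.* **19**, 77–100.

D. Drusvyatskiy and H. Wolkowicz (2017), "The many faces of degeneracy in conic optimization", arXiv:1706.03705.

G. Pataki (2013), "Strong duality in conic linear programming: facial reduction and extended duals", arXiv:1301.7717.

R. T. Rockafellar (1970), *Convex analysis* (Princeton University Press).

M. S. Scott (2025), "Bilateral facial reduction: qualification-free subdifferential calculus and exact duality", arXiv:2510.12244 (version dated December 2026).

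M. S. Scott (2026), "Convexity from order: a theory of faces and generalized separation", arXiv:2609.05775 (version dated December 2026).

S. Simons (2007), "The Hahn–Banach–Lagrange theorem", *Optimization* **56**, 149–169.

H. Waki and M. Muramatsu (2013), "Facial reduction algorithms for conic optimization problems", *J. Optim. Theory Appl.* **158**, 188–215.
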